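# Minimax Optimal Model Selection Under Unknown Feedback: the Cost of Showing the Dither to the Controller

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how accurately the impulse response $g$ of a stable scalar linear time invariant (LTI) system can be estimated from $T$ closed loop samples when the controller is unknown and may be nonlinear, time varying or adaptive. We assume white Gaussian measurement noise of known variance, a recorded white Gaussian dither of unit variance, and a known bound $P>1$ on the average input power. Persistence of excitation is not assumed. If the controller sees only the outputs, the minimax squared error has its open loop order: $(\log T)/T$ when $|g_i|\le\alpha\beta^i$, and $T^{-2s/(2s+1)}$ when $\sum i^{2s}g_i^2\le\alpha^2$ with $s>1/2$. If the controller also sees past inputs, then as $T\to\infty$ the two errors become**

$$\frac1T\exp\left((1+o(1))\sqrt{\frac{2\log P\,\log T}{\log(1/\beta)}}\right)\qquad\text{and}\qquad(1+o(1))\,\alpha^2\left(\frac{\pi^2\log P}{\log^2T}\right)^{2s}.$$

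**One estimator attains all four without knowing the class, its parameters, or the type of controller. Its main ingredient is an order selection rule whose finite sample guarantee holds for arbitrary adapted inputs of bounded power and sub-Gaussian noise.**

***Index Terms*—Closed Loop System Identification, Model Selection, Minimax Estimation, Persistence of Excitation**

## I. Introduction

An impulse response has infinitely many coefficients, and a finite record supports the estimation of only some of them. Deciding how many is harder under feedback. The controller correlates the input with past noise and the fitted lags with the omitted ones. It may also remove part of the excitation that the experimenter injects.

Jones and Dahleh [1] bound the error of regularized least squares at each order under general feedback, and select the order that minimizes the bound. Evaluating their criterion requires a known envelope for the coefficients. Their consistency theorem covers finite impulse response (FIR) systems and assumes persistence of excitation. They prove no minimax lower bound and no rate for infinite impulse response (IIR) systems.

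In open loop much more is known. Goldenshluger [2] gave upper bounds, lower bounds and an adaptive estimator for exponentially and polynomially decaying responses, and data driven orders are also studied in [3], [4]. In closed loop, the asymptotic theory of least squares with growing order goes back to [5], [6]. Finite sample bounds are given in [7] for linear controllers and in [8] for policies assumed to be persistently exciting.

The closest recent work is that of Al-Tawaha, Jin and Aljanaideh [9], who allow unknown nonlinear output feedback and use the dither as an instrument. They cover unstable plants and process noise, which we do not. Their bound depends on a controller dependent instrument strength, and for nonlinear controllers it assumes an empirical concentration condition. None of these works determines the best accuracy that can be guaranteed over a class of unknown controllers.

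This paper determines that accuracy for dithered loops with Gaussian noise and bounded input power. We first replace the criterion of [1] by one that needs no envelope. We then show that no output feedback can cancel the dither, so that the open loop rates survive. A controller that sees past inputs can nearly cancel the dither on a band of frequencies, and we compute the resulting loss with sharp constants.

Several of our tools are borrowed. We use the self normalized inequality of [10], as [1] does, together with Lepski's comparison method [11] and a lag dependent ridge penalty of the kind surveyed in [12]. Subtracting the controller's own contribution from the output is the device behind the Youla parametrization and the "Nature's y's" of [13]. The triangular structure of the correlations between input and dither appears in [9]. Lemma IV.7 is a variant of Cybenko's bound [14], one lower bound uses Dolph's window [15], and the fit (13) resembles the Dantzig selector [16]. The limit on cancellation is the Jensen inequality that underlies Bode's sensitivity integral.

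Section II fixes notation. Section III states the minimax theorem and proves its lower bounds. Section IV develops the estimator and proves the upper bounds, and Section V concludes.

## II. Notation and Preliminaries

We consider the system

$$y_t=\sum_{i\ge1}g_iu_{t-i}+e_t,\qquad t=1,\dots,T,\tag{1}$$

where $\|g\|_1<\infty$ and $u_t=0$ for $t<0$. Put $G(z)=\sum g_iz^i$, and let $\|G\|_\infty$ be its maximum modulus on the unit circle.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|d\|_W^2=d^\top Wd$. The sequences $d_{\le m}$ and $d_{>m}$ keep the indicated coordinates of $d$ and set the others to zero. Vectors are padded with zeros when necessary. An integral $\int f$ without limits is the mean of $f$ over the unit circle, and $\log_+=\max(\log,0)$.

A signal $x=(x_0,\dots,x_{T-1})$ has a $T\times T$ Toeplitz matrix $X_{t,i}=x_{t-i}$, with columns $X_i$. Thus (1) reads $y=Ug_{\le T}+e$. We fix a power budget $P$ in advance and let

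$$\Omega=\{\|u\|^2\le PT\}.$$

The amplitude bound $|u_t|\le u_{\max}$ of [1] gives $\Omega$ with $P=u_{\max}^2$. On $\Omega$,

$$\|U_i\|^2\le PT,\qquad\|Ud\|\le\sqrt{PT}\,\|d\|_1.\tag{2}$$

A statement holds *on $\Omega$ with probability $1-\delta$* if the probability that $\Omega$ occurs and the statement fails is at most $\delta$.

The selection rule needs only the following assumption.

**Assumption II.1** (Adapted inputs)**.** *The processes $u_t$ and $e_t$ are adapted to a filtration $\mathcal F_t$, and $\mathbb E[\exp(\lambda e_t)\mid\mathcal F_{t-1}]\le\exp(\lambda^2\sigma^2/2)$ for all real $\lambda$.*

The minimax results concern a special case.

**Assumption II.2** (Dithered feedback)**.** *We have $P>1$ and $u_t=v_t+r_t$. The dither variables $r_t\sim N(0,1)$, the noise variables $e_t\sim N(0,\sigma^2)$ and a random seed $\zeta$ are mutually independent. The control $v_t$ is produced by a controller in one of the classes*

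$$\begin{aligned}\mathcal K_{\rm out}&:\quad v_t=K_t(y_1,\dots,y_t,\zeta),\\ \mathcal K_{\rm full}&:\quad v_t=K_t(y_1,\dots,y_t,u_0,\dots,u_{t-1},\zeta),\end{aligned}$$

*where the $K_t$ are arbitrary measurable maps.*

A controller in $\mathcal K_{\rm out}$ can remember its own commands, but it does not see the dither. A controller in $\mathcal K_{\rm full}$ can recover the past dither as $u_t-v_t$.

We use a standard bound for Gaussian quadratic forms ([17, Lemma 1] for $i=j$, and [18, Example 2.12] for $i\neq j$). If $x\sim N(0,\kappa I)$ and $0<\tau\le T$, then for each pair $i,j$, with probability at least $1-2\exp(-\tau)$,

$$\left|X_i^\top X_j-\kappa(T-i+1)\mathbf 1_{i=j}\right|\le4\kappa\sqrt{T\tau}.\tag{3}$$

Throughout, $\ell=\log T$. We write $\tilde O(a)$ for a quantity bounded in modulus by $\ell^Ca$ for large $T$, where $C$ and the threshold on $T$ depend only on $P$ and $\sigma$.

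## III. Motivation and Problem Formulation

The error bound of [1, Corollary IV.2.1] involves the unknown tail of $g$ and the smallest eigenvalue of the input Gram matrix. For an IIR system the order must grow with $T$. To obtain a rate, one therefore has to know how fast a controller can make that eigenvalue decay with the order.

We consider the classes

$$\mathcal G_{\exp}=\{g:|g_i|\le\alpha\beta^i\},\qquad\mathcal G_{\rm pol}=\Big\{g:\sum_ii^{2s}g_i^2\le\alpha^2\Big\},$$

where $\alpha>0$, $0<\beta<1$ and $s>1/2$. The first is the IIR class of [1]. The norm $\|g\|_1$ is bounded on each.

Define the minimax squared error $\mathcal R_T(\mathcal G,\mathcal K)$ as the infimum of those $a$ for which some estimator $\hat g(u,y,r)$ satisfies

$$\sup_{g\in\mathcal G,\ K\in\mathcal K}\Pr\left(\Omega\cap\{\|\hat g-g\|^2>a\}\right)\le\tfrac14.$$

The estimator is not told the controller. It is judged on the runs that respect the power budget.

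**Theorem III.1.** *Let Assumption II.2 hold, fix $P,\sigma,\alpha,\beta,s$ with $\sigma>0$, and put*

$$N_T=\frac{\log^2T}{\pi^2\log P}.$$

*As $T\to\infty$:*

*(a) $\mathcal R_T(\mathcal G_{\exp},\mathcal K_{\rm out})\asymp(\log T)/T$.*

*(b) $\mathcal R_T(\mathcal G_{\rm pol},\mathcal K_{\rm out})\asymp T^{-2s/(2s+1)}$.*

*(c) $\mathcal R_T(\mathcal G_{\exp},\mathcal K_{\rm full})=T^{-1}\exp\Big((1+o(1))\sqrt{2\log P\,\log T/\log(1/\beta)}\Big)$.*

*(d) $\mathcal R_T(\mathcal G_{\rm pol},\mathcal K_{\rm full})=(1+o(1))\,\alpha^2N_T^{-2s}$.*

*A single estimator, tuned only with $T$, $P$ and $\sigma$, attains all four. For (a)–(c), an estimator that does not use $r$ suffices.*

### A. Impossibility results

The controllers in this subsection ignore $y$. The law of $(u,r)$ is then the same for every plant. The Kullback–Leibler divergence between the data laws under $g$ and $g'$ is

$$\mathbb E\|U(g-g')_{\le T}\|^2/(2\sigma^2).\tag{4}$$

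*Proof of the lower bounds in (a) and (b).* This is the usual open loop argument; compare [2], [19]. Take $v=0$, so that $\Pr(\Omega)\to1$.

For $m\ge8$, the Varshamov–Gilbert lemma gives at least $2^{m/8}$ vectors in $\{0,1\}^m$ with pairwise Hamming distances at least $m/8$. Multiply them by $\varepsilon=\sigma/(4\sqrt T)$. By (4), the pairwise divergences are at most $m/32$. For large $m$, Fano's inequality shows that every estimator has squared error at least $\varepsilon^2m/32$, with probability at least $1/2$, under one of these plants.

For large $T$ the plants lie in $\mathcal G_{\exp}$ if $m=\lfloor\ell/(4\log(1/\beta))\rfloor$. They lie in $\mathcal G_{\rm pol}$ if $m=\lfloor cT^{1/(2s+1)}\rfloor$ with $c$ small. □

The other two bounds use a controller that suppresses the dither at the frequencies where two plants differ.

**Lemma III.2.** *For each $T$, let $\varepsilon>0$ and let $F=\sum_{j\ge0}F_jz^j\in H^\infty$ have real coefficients. Suppose that*

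$$\limsup_{T\to\infty}\int\log_+|F|^2<\log P,\qquad T\varepsilon^2\to0,$$

*and that both sequences $g_i^\pm=\pm\varepsilon F_{i-1}$ belong to $\mathcal G$. Then $\mathcal R_T(\mathcal G,\mathcal K_{\rm full})\ge\varepsilon^2\int|F|^2$ for large $T$.*

*Proof.* Let $\nu=\exp\int\log_+|F|^2$. Let $H=\sum H_jz^j$ be the outer function with $H(0)>0$ and boundary modulus

$$|H|^2=\nu/\max(1,|F|^2).$$

It has real coefficients, $H(0)=1$, $|H|^2\le\nu$ and $|HF|^2\le\nu$.

The rule $v_t=\sum_{j=1}^tH_jr_{t-j}$ belongs to $\mathcal K_{\rm full}$, and under it $u$ is the dither filtered by $H$. Hence $\|u\|^2\le\nu\|r\|^2$, and $\Pr(\Omega)\to1$.

Each entry of $Ug^+_{\le T}$ is centered, with variance at most $\varepsilon^2\int|HF|^2\le\varepsilon^2\nu$. The divergence (4) between $g^+$ and $g^-$ is therefore at most $2T\varepsilon^2\nu/\sigma^2\to0$. By Pinsker's inequality the total variation distance tends to zero too.

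Every estimate is at distance at least $\|g^+\|$ from one of $g^\pm$. So under one of the two plants, the error is at least $\|g^+\|$ with probability at least $1/2-o(1)$. □

*Proof of the lower bound in (c).* Fix $0<p<\log P$ and $0<\eta<1$. Set

$$n=\Big\lfloor\frac{(1-\eta)\ell}{2\log(1/\beta)}\Big\rfloor,\qquad\phi=2\sqrt{p/n},\qquad\varepsilon=(T\ell)^{-1/2}.$$

With $C_n$ the Chebyshev polynomial of degree $n$, the formula

$$F(\mathrm e^{\mathrm i\theta})=\mathrm e^{\mathrm in\theta/2}\,C_n\!\left(\frac{\cos(\theta/2)}{\cos(\phi/2)}\right)$$

defines a real polynomial of degree $n$. For $\phi\le|\theta|\le\pi$ we have $|F|\le1$. For $|\theta|<\phi$, use

$$\log C_n(x)\le n\sqrt{x^2-1}\quad(x\ge1),\qquad\cos^2\tfrac\theta2-\cos^2\tfrac\phi2\le\tfrac14(\phi^2-\theta^2).$$

These give $\log|F|^2\le n\sqrt{\phi^2-\theta^2}/\cos(\phi/2)$. Consequently

$$\int\log_+|F|^2\le\frac{n\phi^2}{4\cos(\phi/2)}\to p,\qquad\max_j|F_j|\le\exp(O(\sqrt n)).$$

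Thus $\varepsilon|F_j|\le T^{-1/2+o(1)}\le\alpha\beta^{n+1}$ for large $T$, and $g^\pm\in\mathcal G_{\exp}$.

Since $\operatorname{arcosh}(\sec x)\ge x$ on $[0,\pi/2)$, we have $F(1)\ge\frac12\exp(\sqrt{np})$. Also $\int|F|^2\ge F(1)^2/(n+1)$. Lemma III.2 yields

$$\mathcal R_T(\mathcal G_{\exp},\mathcal K_{\rm full})\ge T^{-1}\exp\big(2\sqrt{np}-O(\log\ell)\big).$$

Let $\eta\downarrow0$ and $p\uparrow\log P$. □

*Proof of the lower bound in (d).* Fix $0<p<\log P$ and $0<\eta<1/2$. Take an even smooth cutoff with values in $[0,1]$, equal to one on $[-1,1]$ and to zero for $|x|\ge1+\eta/2$. Let $\chi(x)$ be its product with $1-\eta x^2/2$. Then $0\le\chi\le1$, the value one is attained only at zero, and

$$I_1=\int_{\mathbb R}\chi(x)\,dx\le2+\eta,\qquad I_2=\int_{\mathbb R}\frac{1-\chi(x)}{x^2}\,dx\le2+\eta.$$

The transform $\hat\chi(\xi)=\int_{\mathbb R}\chi(x)\cos(\xi x)\,dx$ is a Schwartz function. Fourier inversion and the identity $\int_{\mathbb R}(1-\cos\xi x)x^{-2}dx=\pi|\xi|$ give $I_2=\int_0^\infty\xi\hat\chi(\xi)\,d\xi$.

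Put $L=(\frac12+\eta)\ell$ and $\phi=\pi p/(LI_1)$. Let $F=\exp\Phi$, where

$$\Phi(z)=\frac{L\phi}{2\pi}\Big(\hat\chi(0)+2\sum_{j\ge1}\hat\chi(j\phi)z^j\Big).$$

For large $T$ we have $\log|F(\mathrm e^{\mathrm i\theta})|=L\chi(\theta/\phi)$ on $[-\pi,\pi]$. Hence $\int\log_+|F|^2=p$.

We first locate the energy of $F$ in frequency. For each $c>0$ we have $\chi\ge1-c$ near zero, so $\int|F|^2\ge c'\phi\exp(2L(1-c))$ for some $c'>0$. Since $\phi\asymp1/L$, it follows that

$$\int|F|^2=T^{1+2\eta+o(1)}.\tag{5}$$

For fixed $a>0$ we have $\sup_{|x|\ge a}\chi<1$. The same lower bound, with $c$ small, then shows that the region $|\theta|\ge a\phi$ carries a fraction $o(1)$ of $\int|F|^2$.

Next we locate the energy in lag. Let $\partial=z\,d/dz$. For $k\ge1$,

$$\partial^k\Phi(z)=\frac{L}{\pi\phi^k}\cdot\phi\sum_{j\ge1}(j\phi)^k\hat\chi(j\phi)z^j.$$

So $|\partial^k\Phi|=O(L\phi^{-k})$ on the circle. Convergence of Riemann sums gives

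$$\partial\Phi(1)=(1+o(1))\,n,\qquad n:=\frac{LI_2}{\pi\phi}=\frac{L^2I_1I_2}{\pi^2p}.$$

The bound for $k=2$ shows that $\partial\Phi=n(1+o(1)+O(a))$ on $|\theta|\le a\phi$. The bound for $k=1$ shows that $\partial\Phi=O(n)$ everywhere.

Fix an integer $q\ge s$. Repeated differentiation gives

$$\partial^qF/F=(\partial\Phi)^q+O(L^{q-1}\phi^{-q})=(\partial\Phi)^q+o(n^q).$$

Since $a$ is arbitrary, Parseval's identity yields

$$\sum_jj^{2q}F_j^2=\int|\partial^qF|^2=(1+o(1))\,n^{2q}\int|F|^2.$$

By the Minkowski and Jensen inequalities,

$$\sum_j(j+1)^{2s}F_j^2\le(1+o(1))\,n^{2s}\int|F|^2.$$

Choose $\varepsilon^2=\alpha^2/\sum_j(j+1)^{2s}F_j^2$. Then $g^\pm\in\mathcal G_{\rm pol}$, and $T\varepsilon^2\to0$ by (5). Lemma III.2 gives

$$\mathcal R_T(\mathcal G_{\rm pol},\mathcal K_{\rm full})\ge(1-o(1))\,\alpha^2n^{-2s}.$$

Finally, $n/N_T\le(\frac12+\eta)^2(2+\eta)^2(\log P)/p$, which tends to one as $\eta\downarrow0$ and $p\uparrow\log P$. □

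## IV. Model Selection Without Prior Knowledge

We begin with the concentration result that controls the noise.

**Theorem IV.1** (Abbasi-Yadkori, Pál and Szepesvári [10, Theorem 1])**.** *Let row $t$ of a matrix $X$ be $\mathcal F_{t-1}$-measurable, and let $e_t$ be as in Assumption II.1. For any deterministic $\Theta\succ0$, with probability at least $1-\delta$,*

$$\|X^\top e\|^2_{(X^\top X+\Theta)^{-1}}\le\sigma^2\left(\log\frac{\det(X^\top X+\Theta)}{\det\Theta}+2\log\frac1\delta\right).$$

For diagonal $\Theta$, Hadamard's inequality bounds the first logarithm by $\sum_i\log(1+\|X_i\|^2/\Theta_{ii})$.

Our model of order $m$ leaves the first $m$ coefficients free. It penalizes the later ones instead of deleting them. Put $w_{m,i}=0$ for $i\le m$, and

$$w_{m,i}=\frac im\Big(1+\log\frac im\Big)^2\quad(i>m),\qquad B_m(d)^2=\sum_iw_{m,i}d_i^2.$$

The weights are nonincreasing in $m$. Comparison with an integral and the Cauchy–Schwarz inequality give

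$$\sum_{i>m}w_{m,i}^{-1}\le m,\qquad\|d_{>m}\|\le B_m(d),\qquad\|d_{>m}\|_1\le\sqrt m\,B_m(d).\tag{6}$$

For $1\le m\le T$ and $0<\delta<1$, define

$$\Lambda_m=PT\operatorname{diag}(w_{m,i})_{i\le T},\qquad W_m=U^\top U+\Lambda_m,\qquad\mu_m=\lambda_{\min}(W_m),$$

$$\hat g^{(m)}=W_m^{-1}U^\top y,\qquad\rho_m^2=\frac{16\sigma^2}{\mu_m}\Big(m+m\log_+\frac{PT}{\mu_m}+\log\frac1\delta\Big).$$

If $\mu_m=0$, set $\hat g^{(m)}=0$ and $\rho_m=\infty$. Since $\mu_m$ is nonincreasing in $m$, the radius $\rho_m$ is nondecreasing. We select

$$\hat m=\min\big\{m:\ \|\hat g^{(m)}-\hat g^{(k)}\|\le3\rho_k\text{ for all }m\le k\le T\big\},\qquad\hat g=\hat g^{(\hat m)}.\tag{7}$$

Call an order $m\le T$ *adequate* for $g$ if $PT\,B_m(g)^2\le\sigma^2m$. Every order above an adequate one is adequate. This notion is used only in the analysis.

**Theorem IV.2.** *Under Assumption II.1, the following hold on $\Omega$ with probability $1-\delta$. For every $m$ with $\mu_m>0$,*

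$$\|\hat g^{(m)}-g\|\le\rho_m+2\sqrt{PT/\mu_m}\;B_m(g).\tag{8}$$

*Moreover, $\|\hat g-g\|\le5\rho_m$ for every adequate $m$.*

*Proof.* Let $\Pi_m$ project onto the first $m$ coordinates. For all $1\le m\le T$ and integers $j\ge0$, apply Theorem IV.1 with

$$\Theta_{m,j}=\Lambda_m+PT\exp(-j)\,\Pi_m$$

and failure probability $\delta2^{-m-j-1}$. These probabilities sum to at most $\delta$. On $\Omega$, Hadamard's inequality, (2) and (6) bound the logarithm of the determinant ratio by $m(j+1)+m$.

Fix $m$ with $\mu_m>0$. We have $\mu_m\le(W_m)_{11}\le PT$, so we may take $j=\lceil\log(PT/\mu_m)\rceil$. Then $U^\top U+\Theta_{m,j}\preceq2W_m$, and therefore

$$\begin{aligned}\|U^\top e\|^2_{W_m^{-1}}&\le2\sigma^2\big(m(j+2)+2(m+j+1)\log2+2\log(1/\delta)\big)\\&\le\mu_m\rho_m^2.\end{aligned}$$

Now $\hat g^{(m)}-g_{\le T}=W_m^{-1}(U^\top e-\Lambda_mg_{\le T})$. Since $\Lambda_m\preceq W_m$,

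$$\|\hat g^{(m)}-g_{\le T}\|_{W_m}\le\sqrt{\mu_m}\,\rho_m+\sqrt{PT}\,B_m(g).$$

Divide by $\sqrt{\mu_m}$ and add $\|g_{>T}\|\le B_m(g)\le\sqrt{PT/\mu_m}\,B_m(g)$. This proves (8).

Let $m$ be adequate, with $\rho_m<\infty$. For every $k\ge m$, adequacy and (8) give $\|\hat g^{(k)}-g\|\le\frac32\rho_k$. Thus $m$ passes the test in (7), and $\hat m\le m$. It follows that

$$\|\hat g-g\|\le\|\hat g^{(\hat m)}-\hat g^{(m)}\|+\|\hat g^{(m)}-g\|\le3\rho_m+\tfrac32\rho_m.\qquad\square$$

We can compare $\mu_m$ with the usual measure of excitation. Let $\lambda_m$ be the smallest eigenvalue of the Gram matrix of $U_1,\dots,U_m$. On $\Omega$, (2) and (6) give

$$\|Ud_{\le m}\|^2\le\big(\|Ud\|+\sqrt{mPT}\,B_m(d)\big)^2\le(m+1)\|d\|^2_{W_m}.$$

Also $PT\|d_{>m}\|^2\le\|d\|_{W_m}^2$ and $\lambda_m\le PT$. Hence

$$\mu_m\ge\lambda_m/(m+2).\tag{9}$$

**Example IV.3.** Suppose that $g$ has finite length $n$, the inputs are bounded, and $\lambda_n\ge cT$, as in the consistency theorem of [1]. The order $n$ is adequate. By (9), the rule (7) has error $O(T^{-1/2})$ at any fixed confidence level. This removes the factor $\sqrt{\log T}$ in the bound of [1], and it uses no bound on $n$ or on the coefficients.

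### A. Output feedback

Under output feedback, the excitation does not deteriorate with the order. The measurement noise keeps part of the dither hidden from the controller, even given the whole record.

**Theorem IV.4.** *Let Assumption II.2 hold with a controller in $\mathcal K_{\rm out}$, and put $\kappa=(1+\|G\|_\infty^2/\sigma^2)^{-1}$. If*

$$T\ge1024\,(P/\kappa)\,m^2\log(4T^2/\delta),\tag{10}$$

*then $\mu_m\ge\kappa T/10$ on $\Omega$ with probability $1-\delta$.*

*Proof.* Write $y=\Gamma u+e$, where $\Gamma$ is the convolution matrix of $g$, so that $\|\Gamma\|\le\|G\|_\infty$. Let $y^0=\Gamma r+e$. Then $y=\Gamma v+y^0$, and induction on $t$ shows that $v$ is a function of $(y^0,\zeta)$.

Conditionally on $(y^0,\zeta)$, the vector $r$ is Gaussian with the deterministic covariance

$$(I+\Gamma^\top\Gamma/\sigma^2)^{-1}\succeq\kappa I.$$

The same is therefore true of $u=v+r$. So $u$ has the law of $\bar u+x$, where $x\sim N(0,\kappa I)$ is independent of $\bar u$. The claim concerns only the law of $u$, and we may assume that $U=\bar U+X$.

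Let $\tau=\log(4T^2/\delta)$. Condition (10) implies $\tau\le T/16$ and $m\le T/4$. Apply a Gaussian tail bound conditionally on $\bar u$, and take a union bound. With probability at least $1-\delta$, all pairs $i,j\le T$ satisfy both (3) and

$$|\bar U_i^\top X_j|\le\|\bar u\|\sqrt{2\kappa\tau}.$$

In particular $\|x\|^2\le2\kappa T$, so $\|\bar u\|\le(1+\sqrt2)\sqrt{PT}$ on $\Omega$. Both $U^\top X$ and $X^\top X$ then differ entrywise from $\kappa\operatorname{diag}(T-i+1)$ by at most $\Delta=8\sqrt{\kappa PT\tau}$. By (10), $m\Delta\le\kappa T/4$.

Take $d\in\mathbb R^T$ and put $a=d_{\le m}$. By (6), $\|d\|_1\le\sqrt m(\|a\|+B_m(d))$. Hence

$$\begin{aligned}\|Xa\|^2&\le\kappa T\|a\|^2+\Delta\|a\|_1^2\le\tfrac54\kappa T\|a\|^2,\\(Ud)^\top Xa&\ge\tfrac34\kappa T\|a\|^2-\Delta\|d\|_1\|a\|_1\ge\kappa T\|a\|\big(\tfrac12\|a\|-\tfrac14B_m(d)\big).\end{aligned}$$

The Cauchy–Schwarz inequality gives $\|a\|\le\sqrt{5/(\kappa T)}\,\|Ud\|+\frac12B_m(d)$. Since $\kappa\le P$,

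$$\|d\|^2\le\frac{10}{\kappa T}\|Ud\|^2+\frac32B_m(d)^2\le\frac{10}{\kappa T}\|d\|^2_{W_m}.\qquad\square$$

Combining Theorems IV.2 and IV.4 gives a finite sample bound in which the controller enters only through $P$.

**Corollary IV.5.** *In the setting of Theorem IV.4, let $m$ be an adequate order that satisfies (10). On $\Omega$ with probability $1-2\delta$,*

$$\|\hat g-g\|^2\le4000\,(\sigma^2+\|G\|_\infty^2)\,\frac{m+m\log(10P/\kappa)+\log(1/\delta)}{T}.$$

### B. Feedback with access to past inputs

For $\mathcal K_{\rm full}$ we use the correlations between the input and the past dither. They define a polynomial $S$ that plays the role of a sensitivity function, even for a nonlinear controller. Let $R$ be the Toeplitz matrix of $r$, and put

$$M=\lceil\ell^4\rceil,\qquad b=\exp(-\ell^{-3}),\qquad D_d(z)=\sum_{i=1}^Td_i(bz)^{i-1}.$$

**Lemma IV.6.** *Let Assumption II.2 hold with a controller in $\mathcal K_{\rm full}$. The following hold on $\Omega$ with probability $1-O(1/T)$, uniformly in the plant and the controller. For $j\le M$, $\|R_j\|^2\le2T$ and $R_j^\top e=\tilde O(\sqrt T)$. There is a real polynomial $S$ with*

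$$S(0)=1+\tilde O(T^{-1/2}),\qquad\int|S|^2\le P+\tilde O(T^{-1/2}),\tag{11}$$

*such that, for all $d\in\mathbb R^T$,*

$$\max_{|z|=1}|SD_d|\le\tilde O\Big(T^{-1}\max_{j\le M}|R_j^\top Ud|+T^{-1/2}\|d\|_1\Big).\tag{12}$$

*Proof.* We give each of the following $O(MT)$ inequalities failure probability at most $T^{-3}$. By (3) and Gaussian tail bounds, for $i,j\le M$ and $t<T$,

$$R_i^\top R_j=T\mathbf 1_{i=j}+\tilde O(\sqrt T),\qquad R_j^\top e=\tilde O(\sqrt T),\qquad|r_t|\le\ell.$$

In particular $\|v\|^2\le2PT+4T$ on $\Omega$. The variables $v_t,u_0,\dots,u_{t-1}$ are functions of $(\zeta,e,r_0,\dots,r_{t-1})$, which is independent of $r_t$. Theorem IV.1, with noise $r$, one regressor and $\Theta=1$, therefore gives

$$r^\top v=\tilde O(\sqrt T),\qquad R_j^\top U_i=\tilde O(\sqrt T)\quad(j\le M,\ j<i\le T).$$

Define

$$S_k=T^{-1}R_{k+1}^\top U_1\quad(0\le k<M),\qquad S(z)=\sum_{k<M}S_k(bz)^k.$$

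Then $S_0=(\|r\|^2+r^\top v)/T$, and

$$\sum_kS_k^2\le T^{-2}\,\|[R_1\cdots R_M]\|^2\,\|u\|^2\le P+\tilde O(T^{-1/2}).$$

This proves (11).

For $i\le j\le M$, the sums $R_j^\top U_i$ and $TS_{j-i}$ differ by $i-1$ terms, each at most $\ell\sqrt{PT}$ in modulus. Thus, for $j\le M$,

$$\sum_{i\le j}S_{j-i}d_i=T^{-1}R_j^\top Ud+\tilde O(T^{-1/2})\|d\|_1.$$

Up to the factors $b^{j-1}\le1$, these are the first $M$ coefficients of $SD_d$. The moduli of the remaining coefficients sum to at most $b^M\|d\|_1\sum_k|S_k|=\tilde O(1/T)\|d\|_1$. Summing over all coefficients proves (12). □

**Lemma IV.7.** *Let $S$ be a real polynomial with $S(0)\ne0$ and $\int|S|^2\le Q\,S(0)^2$. Every real polynomial $D$ of degree less than $m$ satisfies*

$$\int|SD|^2\ge S(0)^2\exp\big(-2\sqrt{m\log Q}\big)\int|D|^2.$$

*Proof.* Let $A$ minimize $\int|SA|^2$ among polynomials of degree less than $m$ with $A(0)=1$. The minimum $E$ is at least $S(0)^2$.

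We use the Szegő–Levinson recursion and the Bernstein–Szegő identity [20, Sections 1.5 and 1.7]. They provide numbers $\gamma_1,\dots,\gamma_{m-1}\in(-1,1)$ such that $A=A_{m-1}$, where

$$A_0=1,\qquad A_j(z)=A_{j-1}(z)-\gamma_jz^jA_{j-1}(1/z),$$

and such that

$$E=\prod_j(1-\gamma_j^2)\int|S|^2,\qquad\int|SD|^2=E\int|D/A|^2.$$

The first identity gives $\sum\gamma_j^2\le\log Q$. On the circle, the recursion gives $|A|\le\prod_j(1+|\gamma_j|)\le\exp(\sqrt{m\log Q})$. Substitute this into the second identity. □

**Corollary IV.8.** *Fix $Q>P$. There is a constant $C$ such that, for large $T$ and on the event of Lemma IV.6,*

$$\mu_m\ge T\ell^{-C}\exp\big(-2\sqrt{m\log Q}\big)\qquad\text{for all }m\le\ell^2/(5\log Q).$$

*Proof.* Let $d$ be supported on the first $m$ coordinates. For large $T$ we have $\int|D_d|^2\ge b^{2m}\|d\|^2\ge\|d\|^2/2$. Also $|R_j^\top Ud|\le\sqrt{2T}\|Ud\|$. Lemma IV.7, (11) and (12) give

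$$T\exp\big(-2\sqrt{m\log Q}\big)\|d\|^2\le\ell^{C'}\big(\|Ud\|^2+\|d\|^2\big).$$

The coefficient on the left is at least $T^{1/10}$, so the last term can be absorbed. This bounds $\lambda_m$ from below, and (9) completes the proof. □

Polynomially decaying responses can require adequate orders far outside this range. For them we estimate the leading coefficients directly, by the linear program

$$h\in\arg\min\Big\{\max_{j\le M}|R_j^\top(y-Uh')|:\ h'\in\mathbb R^T,\ \|h'\|_1\le\ell\Big\}.\tag{13}$$

**Theorem IV.9.** *Suppose that $\|g\|_1\le\ell$. On the event of Lemma IV.6, uniformly in $0<\eta<1$ and $k\le(1-\eta)N_T$,*

$$\|h_{\le k}-g_{\le k}\|\le\tilde O\big(T^{-2\eta^{3/2}/(3\pi)}\big).$$

*Proof.* Put $d=h-g_{\le T}$ and $D=D_d$. Since $g_{\le T}$ is feasible in (13),

$$\|d\|_1\le2\ell,\qquad\max_{j\le M}|R_j^\top Ud|\le2\max_{j\le M}|R_j^\top e|=\tilde O(\sqrt T).$$

By (12), we can choose $\varepsilon=T^{-1/2}\ell^C$ so that $|SD|\le\varepsilon/\ell$ on the circle. The function $f=\log_+(|D|/\varepsilon)$ is subharmonic. On the closed disc,

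$$0\le f\le L:=\log(2\ell/\varepsilon)=\ell/2+O(\log\ell).$$

Almost everywhere on the circle,

$$2f\le\log(1+|D|^2/\varepsilon^2)\le\log(|S|^2+\ell^{-2})-\log|S|^2.$$

Use concavity of the logarithm, the inequality $\int\log|S|\ge\log|S(0)|$, and (11). For large $T$ they give

$$\int f\le\tfrac12\log P+\ell^{-2}=:\frac{L\phi}{\pi},\qquad\phi=\frac{\pi\log P}{\ell}\Big(1+O\Big(\frac{\log\ell}{\ell}\Big)\Big).$$

The Poisson kernel decreases with angular distance. Among functions with values in $[0,L]$ and mean at most $L\phi/\pi$, the Poisson integral at a given point is therefore largest for $L$ times the indicator of the nearest arc of length $2\phi$. For $|z|=x<1$, this gives

$$f(z)\le\frac{2L}{\pi}\arctan\Big(\frac{1+x}{1-x}\tan\frac\phi2\Big).$$

Choose $x$ so that $(1-x)/(1+x)=\sqrt\eta\tan(\phi/2)$. Then

$$\max_{|z|=x}|D|\le2\ell\exp\Big(-\frac{2L}\pi\arctan\sqrt\eta\Big),\qquad\log\frac1x=\sqrt\eta\,\phi\,(1+O(\phi^2)).$$

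Parseval's identity gives $\|d_{\le k}\|\le(bx)^{-k}\max_{|z|=x}|D|$. Hence

$$\log\|d_{\le k}\|\le\frac\ell\pi\Big((1-\eta)\sqrt\eta-\arctan\sqrt\eta\Big)+O(\log\ell).$$

The claim follows from $\arctan\sqrt\eta\ge\sqrt\eta-\eta^{3/2}/3$. □

### C. Application to IIR models

We now combine the two estimators. Compute $\hat g$ from (7) with $\delta=1/8$, and set

$$m_0=\lfloor\sqrt T/\ell\rfloor,\qquad k=\lfloor(1-\ell^{-1/4})N_T\rfloor.$$

For large $T$, define

$$g^\dagger=\begin{cases}\hat g&\text{if }\mu_{m_0}\ge T/\ell,\\ \hat g_{\le k}&\text{if }\mu_{m_0}<T/\ell\text{ and }\|\hat g_{\le k}-h_{\le k}\|\le\exp(-\sqrt\ell),\\ h_{\le k}&\text{otherwise.}\end{cases}$$

Its tuning uses only $T$, $P$ and $\sigma$.

*Proof of the upper bounds in Theorem III.1.* We work on $\Omega$ and on the events of Theorem IV.2 and Lemma IV.6. In (a) and (b) we add the event of Theorem IV.4 with $m=m_0$ and failure probability $1/T$. Condition (10) holds for large $T$, because $\kappa$ is bounded below on each class. The total failure probability is $1/8+o(1)$.

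Theorem IV.9 with $\eta=\ell^{-1/4}$ gives, for large $T$,

$$\|h_{\le k}-g_{\le k}\|\le\exp(-2\sqrt\ell).\tag{14}$$

We next find adequate orders. Since $w_{m,m+j}\le w_{1,1+j}$, we have $B_m(g)^2\le C\beta^{2m}$ on $\mathcal G_{\exp}$. Since $w_{m,i}\le C_s(i/m)^{2s}$, we have $B_m(g)^2\le C_s\alpha^2m^{-2s}$ on $\mathcal G_{\rm pol}$. Thus, for large $T$ and a suitable constant $C'$, the orders

$$m_{\exp}=\Big\lceil\frac{\ell}{2\log(1/\beta)}\Big\rceil,\qquad m_{\rm pol}=\big\lceil C'T^{1/(2s+1)}\big\rceil$$

are adequate on the respective classes. Both are at most $m_0$, the second because $s>1/2$.

*(a) and (b).* Here $\mu_m\ge\mu_{m_0}\ge\kappa T/10$ for all $m\le m_0$. So $g^\dagger=\hat g$ for large $T$. Theorem IV.2 bounds the squared error by $O(m_{\exp}/T)$ and $O(m_{\rm pol}/T)$ respectively.

*(c).* For every fixed $Q>P$, Theorem IV.2 and Corollary IV.8 give

$$\|\hat g-g\|^2\le T^{-1}\exp\big(2\sqrt{m_{\exp}\log Q}+O(\log\ell)\big).$$

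Letting $Q\downarrow P$ proves the claim for $\hat g$. This bound and (14) exclude the third case in the definition of $g^\dagger$. Truncation at $k$ adds at most $\|g_{>k}\|=O(\beta^k)=o(1/T)$ to the error, so the claim also holds for $g^\dagger$.

*(d).* In the first case $\mu_{m_{\rm pol}}\ge T/\ell$, and Theorem IV.2 bounds the squared error by $\tilde O(T^{-1/2})$. In the other two cases, (14) gives

$$\|g^\dagger-g\|\le2\exp(-\sqrt\ell)+\alpha k^{-s}=(1+o(1))\,\alpha N_T^{-s}.$$

The estimator $\hat g$ does not use $r$, which proves the last assertion of the theorem. □

The number $N_T$ is thus a sharp horizon for $\mathcal G_{\rm pol}$ under $\mathcal K_{\rm full}$. For fixed $\eta\in(0,1)$, the first $(1-\eta)N_T$ coefficients can be recovered to within a negative power of $T$. The first $(1+\eta)N_T$ cannot be recovered uniformly even to within $o(N_T^{-s})$. Such an estimate, padded with zeros, would contradict (d).

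## V. Conclusion

Given the noise level and a bound on the input power, the order of a closed loop impulse response model can be chosen without an envelope for the coefficients. With Gaussian noise and dither, no output feedback within the power budget worsens the open loop rates on the two classes considered. A controller that sees past inputs can do so, and for polynomial decay it reduces a polynomial rate to a logarithmic one.

The results are restricted to stable scalar plants that start at rest and have white measurement noise. Parts (c) and (d) of Theorem III.1 are asymptotic, and their least favorable controllers depend on $T$. We have not determined the constants in (a) and (b), nor treated colored noise or unstable plants.
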